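# Identifying Interventional Joint Distributions via a Single Block Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schott [2026] introduced extended bridge functions to identify interventional distributions that keep both proxy variables, and used them in a generalized proximal ID algorithm. We give a short proof of these results under the original assumptions. The target distribution is the missing block of a $2\times2$ array whose other three blocks are observed, and this array factors through the hidden confounder. Outcome bridge functions relate its rows, treatment bridge functions relate its columns, and each identification formula follows by cancelling one factor. The same calculation covers standard and extended bridge functions, general state spaces, and all three proximal kernel operations.

**Keywords.** proximal causal inference; bridge functions; identification; graphical models

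## 1 Introduction

Observational studies record how variables occur together, whereas many scientific questions concern the result of an intervention. Consider the running example of Schott [2026], a study of vaccination $A$ and hospitalization $Y$ with covariates $X$. Health awareness $U$ affects both $A$ and $Y$ but is not recorded, so adjusting for $X$ leaves a bias. *Proximal causal inference* removes this bias with two recorded proxies of $U$: an outcome-inducing proxy $W$ and a treatment-inducing proxy $Z$.

The two established methods use *outcome bridge functions* [Miao et al., 2018] and *treatment bridge functions* [Cui et al., 2024]. The first loses $W$ from the identified distribution, and the second loses $Z$. Schott [2026] showed that an *extended* bridge function of either kind identifies the whole joint distribution $p(Y,W,Z,X\,\|\,a)$ (Corollaries 4.6 and 4.7 and Appendix III there). That paper then combines all these methods in a generalization (Theorem 5.3 there) of the proximal ID algorithm of Shpitser et al. [2023].

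The original proof, which is the only one we know, follows two tracks. One starts from the backdoor formula and the other from inverse probability weighting. Each track is worked through for the outcome alone, for one retained proxy, for both proxies, and finally for kernels. We replace all of these derivations by one factorization of the array

$$
\begin{pmatrix} p(w,z,a,x) & p(w,z,x)\\ p(y,w,z,a,x) & p(y,w,z,x\,\|\,a)\end{pmatrix}.
$$

Several ingredients are known. Factoring probability matrices through $U$ goes back to Kuroki and Pearl [2014]. Cancelling a factor by completeness is the argument of Miao et al. [2018]; see also Guo et al. [2025]. The transposed form of the two standard bridge equations is used in estimation, for example by Wang et al. [2026]. Schott [2026] observed that $(Y,W)$ can be regarded as a single outcome. Filling in a missing block by rows or by columns is familiar from panel data [Athey et al., 2021; Shen et al., 2023]. Our contribution is the choice of array, which turns every bridge equation and every bridge identification formula into a relation between the same four blocks.

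We prove the factorization and the joint identification results in Section 4 and deduce the algorithm in Section 5. The classical results on districts and fixing, which the original proof cites, are proved in the Appendix. The only causal result we import is the g-formula.

## 2 Notation and conventions

We keep the standing conventions of Schott [2026, Section 2 and footnote 3]. Random variables have joint densities with respect to a product measure, and sums denote integrals in the continuous case. Identities between densities hold almost everywhere.

Bridge functions are taken from a sufficiently integrable class. This means that sums involving them converge absolutely, and that the function of $u$ to which completeness is applied lies in $L^2(U)$. We apply completeness to the same functions as the original proof, so we need no further regularity. For finite state spaces these requirements are automatic.

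We treat a function of two groups of arguments as a matrix, also in the continuous case, and write $(FG)(i;k)=\sum_j F(i;j)\,G(j;k)$. These products are associative by Fubini's theorem. Conditional independence is denoted by $\perp\!\!\!\perp$, and graph terminology is collected in Appendix I.

## 3 Causal models and the identification problem

**Definition 3.1** (NPSEM-IE). Let $\mathcal G$ be a DAG on observed variables $V$ and latent variables $U$. In a *causal model* on $\mathcal G$, each variable is a measurable function of its parents and its own error term, and the error terms are independent. The intervention $\mathrm{do}(S=s)$ replaces the equations for $S$ by constants. It yields another causal model, whose variables we denote by $R(s)$. We write $p(R\,\|\,s)$ for the distribution of $R(s)$, and $p(R\,\|\,S)$ for the corresponding *kernel*.

For $B\notin S$, let $\mathrm{de}_S(B)$ consist of $B$ and all vertices reached from $B$ by directed paths that avoid $S$. We use three basic properties of causal models [Pearl, 2009].

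1. **Consistency.** $Y(a)=Y$ on the event $\{A=a\}$. As in Schott [2026], we use this in the density form $p(Y(a)=y\mid a,c)=p(y\mid a,c)$, where $c$ is a value of further factual variables.
2. **Exclusion.** If $T\cap\mathrm{de}_S(B)=\emptyset$, then $T(s,b)=T(s)$, because the equation for $B$ is never used in computing $T$.
3. **The g-formula.** After $\mathrm{do}(S=s)$, the remaining variables have the density $\prod_{v\notin S}p(v\mid \mathrm{pa}_{\mathcal G}(v))$, evaluated at $S=s$.

A kernel is *identified* under a set of assumptions if it is the same in all causal models on $\mathcal G$ that satisfy these assumptions and share the distribution $p(V)$.

## 4 Outcome and treatment bridge functions

### 4.1 Setup and assumptions

Consider variables $A,Y,W,Z,X$ and a latent $U$. Fix subsets $W_0\subseteq W$ and $Z_0\subseteq Z$, possibly empty. These are the proxies we wish to retain.

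**Assumption A.1** (Outcome-inducing proxy). $W\perp\!\!\!\perp(Z,A)\mid U,X$.

**Assumption A.2** (Treatment-inducing proxy). $Y\perp\!\!\!\perp Z\mid W_0,A,U,X$.

**Assumption A.3** (Ignorability and positivity). For all $a$, we have $Y(a)\perp\!\!\!\perp A\mid W_0,Z_0,U,X$, and $p(a\mid W_0,Z_0,U,X)>0$ almost surely.

Averaging shows that $p(a\mid U,X)$ is almost surely positive. By A.1, so is $p(a\mid W,X)$.

We call a proxy $T\in\{W,Z\}$ *complete* if, for all $a,x$ and all $g\in L^2(U)$,

$$
\mathbb E[g(U)\mid T,A=a,X=x]=0\ \text{ a.s.}\quad\Longrightarrow\quad g(U)=0\ \text{ a.s.}
$$

**Definition 4.1** (Bridge functions). An *outcome bridge function* $h$ and a *treatment bridge function* $q$ are solutions of, respectively,

$$
\sum_{w'}h(y,w_0,w',a,x)\,p(w'\mid z,a,x)=p(y,w_0\mid z,a,x),\tag{1}
$$

$$
\sum_{z'}q(z_0,z',a,x)\,p(z'\mid w,a,x)=\frac{p(z_0\mid w,x)}{p(a\mid w,x)}.\tag{2}
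$$

Here $w'$ and $z'$ range over the values of the full proxies, independently of $w_0$ and $z_0$. The function $h$ is *standard* if $W_0=\emptyset$ and *extended* if $W_0=W$. The same terms apply to $q$ with $Z_0$ and $Z$.

### 4.2 Block factorization

Fix $a$ and $x$. Define the following array, whose rows are indexed first by $w$ and then by $(y,w_0)$, and whose columns are indexed first by $z$ and then by $z_0$:

$$
\begin{pmatrix}M_{11}&M_{12}\\ M_{21}&M_{22}\end{pmatrix}
:=\begin{pmatrix} p(w,z,a,x) & p(w,z_0,x)\\ p(y,w_0,z,a,x) & p(Y(a)=y,w_0,z_0,x)\end{pmatrix}.
$$

Only $M_{22}$ is unobserved. Regard $h$ as a matrix with column index $w'$, and $q$ as a matrix with row index $z'$. After multiplying (1) by $p(z,a,x)$ and (2) by $p(w,a,x)$, the two bridge equations become

$$
h\,M_{11}=M_{21}\qquad\text{and}\qquad M_{11}\,q=M_{12}.\tag{3}
$$

Let $u$ range over the values with $p(u,x)>0$, and put

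$$
\begin{aligned}
L_1(w;u)&=p(w\mid u,x), & C_1(u;z)&=p(z,a,u,x),\\
L_2(y,w_0;u)&=p(y\mid w_0,a,u,x)\,p(w_0\mid u,x),\qquad & C_2(u;z_0)&=p(z_0,u,x).
\end{aligned}
$$

**Lemma 4.2** (Block factorization). Under A.1–A.3, we have $M_{ij}=L_iC_j$ for $i,j\in\{1,2\}$.

*Proof.* By A.1,

$$
\big(\,p(w,z,a,u,x),\ \ p(w,z_0,u,x)\,\big)=p(w\mid u,x)\,\big(\,C_1(u;z),\ \ C_2(u;z_0)\,\big).\tag{4}
$$

Summing over $u$ gives the first row. For the second row, note that

$$
\begin{aligned}
p(Y(a)=y\mid w_0,z_0,u,x)&=p(y\mid w_0,z_0,a,u,x) &&\text{(by A.3 and consistency)}\\
&=p(y\mid w_0,a,u,x)=p(y\mid w_0,z,a,u,x). &&\text{(by A.2)}
\end{aligned}
$$

Marginalize (4) from $w$ to $w_0$, multiply by this common value, and sum over $u$. The left side becomes $(M_{21},M_{22})$ and the right side becomes $(L_2C_1,L_2C_2)$. $\square$

### 4.3 Extended bridge functions

Each equation in (3) relates two observed blocks. Completeness carries the relation over to the other two blocks.

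**Theorem 4.3** (Bridge identification). Assume A.1–A.3.

(i) If $Z$ is complete and $h$ solves (1), then $M_{22}=h\,M_{12}$.

(ii) If $W$ is complete and $q$ solves (2), then $M_{22}=M_{21}\,q$.

*Proof.* (i) By (3) and Lemma 4.2, $(hL_1-L_2)\,C_1=0$. Each row $g$ of $hL_1-L_2$ therefore satisfies $\sum_u g(u)\,p(z,a,u,x)=0$, and so vanishes by completeness of $Z$. Hence $(hL_1-L_2)\,C_2=0$, which is the claim.

(ii) Likewise, $L_1(C_1q-C_2)=0$. By positivity, we can write each column of $C_1q-C_2$ as $g(u)\,p(a,u,x)$. Then $\sum_u g(u)\,p(w,a,u,x)=0$ by A.1, and $g$ vanishes by completeness of $W$. Hence $L_2(C_1q-C_2)=0$, which is the claim. $\square$

Retaining all proxies gives both joint identification results of Schott [2026], on general state spaces.

**Corollary 4.4** (Interventional joint identification). Assume A.1–A.3 with $W_0=W$ and $Z_0=Z$, and suppose that $(W(a),Z(a),X(a))=(W,Z,X)$ almost surely for all $a$. If $Z$ is complete and $h$ is an extended outcome bridge function, then

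$$
p(y,w,z,x\,\|\,a)=\sum_{w'}h(y,w,w',a,x)\,p(w',z,x).
$$

If $W$ is complete and $q$ is an extended treatment bridge function, then

$$
p(y,w,z,x\,\|\,a)=\sum_{z'}q(z,z',a,x)\,p(y,w,z',a,x).
$$

*Proof.* Here $M_{22}=p(y,w,z,x\,\|\,a)$, so these are the two formulas of Theorem 4.3. $\square$

The discrete versions in Schott [2026] assume that one of the matrices $p(W\mid Z,a,x)$ and $p(Z\mid W,a,x)$ is invertible. These are $M_{11}$ and its transpose with normalized columns, so $M_{11}$ is invertible. By (3), the bridge functions then exist and equal $h=M_{21}M_{11}^{-1}$ and $q=M_{11}^{-1}M_{12}$. The two formulas are thus the two ways of bracketing

$$
M_{22}=M_{21}\,M_{11}^{-1}\,M_{12}.
$$

The results for standard bridge functions are also contained in Theorem 4.3. The choice $W_0=Z_0=\emptyset$ gives the proximal backdoor and weighting formulas after summing over $x$. The choices $(W_0,Z_0)=(\emptyset,Z)$ in (i) and $(W,\emptyset)$ in (ii) give the versions that retain one proxy.

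## 5 Proximal identification theory

We now turn to an arbitrary causal graph on $V\cup U$ and disjoint sets $A,Y\subseteq V$.

### 5.1 District factorization

Choose a set $H\supseteq U$, disjoint from $A\cup Y$, to be projected out, and put $V^*=V\setminus H$. Let $Y^*$ consist of $Y$ and its ancestors in $\mathcal G(V^*)$ along directed paths that avoid $A$. Let $\mathcal D$ be the set of districts of the subgraph of $\mathcal G(V^*)$ induced on $Y^*$. The parents of $D\in\mathcal D$ in $\mathcal G(V^*)$ lie in $Y^*\cup A$. We write $s_D$ for the values of those parents that lie outside $D$, with $A$ set to $a$.

**Lemma 5.1** (District factorization [Tian and Pearl, 2002]). For each $D\in\mathcal D$, the kernel $p(D\,\|\,V^*\setminus D)$ equals $p(D\,\|\,s_D)$ at every assignment extending $s_D$. Moreover,

$$
p(Y\,\|\,a)=\sum_{Y^*\setminus Y}\ \prod_{D\in\mathcal D}p(D\,\|\,s_D).\tag{5}
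$$

A proof is given in Appendix II.

### 5.2 Kernel operations

Each operation takes a kernel $p(R\,\|\,S)$ and adds a variable $B\notin S$ to its intervention set. Write $\Delta=\mathrm{de}_S(B)$. Two of the operations use no proxies.

- $\mathtt{Cut}(B)$ returns $p(R\setminus\Delta\,\|\,S\cup\{B\})$ and has no conditions.
- $\mathtt{Fix}(B)$ returns $p(R\setminus\{B\}\,\|\,S\cup\{B\})$. It requires that $B\in R$ is fixable in $\mathcal G(R,S)$, together with the usual positivity $p(b\mid R\setminus\Delta\,\|\,s)>0$.

The three proximal operations take $B\in R$ and disjoint proxy sets $W,Z\subseteq V\setminus\{B\}$. Put

$$
O=(R\cap\Delta)\setminus(W\cup Z\cup\{B\}),\qquad X=R\setminus(\Delta\cup W\cup Z).
$$

Each returns $p(O\cup W_0\cup Z_0\cup X\,\|\,S\cup\{B\})$, with $W_0$ and $Z_0$ as follows.

| Operation | $W_0$ | $Z_0$ | Bridge condition |
|---|---|---|---|
| $\mathtt{Obf}_{W,Z}(B)$ | $\emptyset$ | $Z\setminus\Delta$ | a standard $h$ exists and $Z$ is complete |
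| $\mathtt{Tbf}_{W,Z}(B)$ | $W\setminus\Delta$ | $\emptyset$ | a standard $q$ exists and $W$ is complete |
| $\mathtt{Ebf}_{W,Z}(B)$ | $W\setminus\Delta$ | $Z\setminus\Delta$ | an extended $h$ exists and $Z$ is complete, or an extended $q$ exists and $W$ is complete |

A proximal operation is applicable under two conditions.

1. We have $W\cup Z\subseteq R$. For $\mathtt{Obf}$, it is also enough that $Z\subseteq R$ and that a second input $p(R'\,\|\,S)$ satisfies $W\cup(R\setminus O)\subseteq R'$.
2. For some $U^*\subseteq U$ and every $s$, the model after $\mathrm{do}(S=s)$ satisfies A.1–A.3 and the bridge condition, with $(B,O,U^*)$ in place of $(A,Y,U)$.

Row by row, these are the operations and conditions of Schott [2026, Section 5.2.2 and Appendices VI–VIII], with positivity made explicit. Descendants are computed there in several conditional graphs. By Appendix I, each of those descendant sets is the restriction of $\Delta$ to the graph in question.

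**Proposition 5.2** (Validity). Under its conditions, each operation's output is determined by its inputs.

*Proof.* By exclusion, the output of $\mathtt{Cut}$ is a marginal of its input. The formula for $\mathtt{Fix}$ is Lemma II.2.

For a proximal operation, work in the model after $\mathrm{do}(S=s)$. The bridge condition supplies a solution of (1) or (2) for the sets $W_0,Z_0$ in the table. This is immediate for $\mathtt{Obf}$ and $\mathtt{Tbf}$. For $\mathtt{Ebf}$, sum the extended outcome equation over the coordinates $W\cap\Delta$ of $w$, or the extended treatment equation over the coordinates $Z\cap\Delta$ of $z$.

Theorem 4.3 now determines $M_{22}$ from the other three blocks. The blocks $M_{11}$ and $M_{12}$ are marginals of $p(W,Z,B,X\,\|\,s)$, and $M_{21}$ is $p(O,W_0,Z,B,X\,\|\,s)$. Condition 1 makes each of these a marginal of an input. Finally, $W_0\cup Z_0\cup X$ is disjoint from $\Delta$, so exclusion gives $M_{22}=p(o,w_0,z_0,x\,\|\,s,b)$. This is the output. $\square$

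### 5.3 Generalized proximal ID algorithms

**Algorithm 1** (Proximal identification step [Schott, 2026]). The input is a district $D\in\mathcal D$ and tuples $(B_i,K_i,W_i,Z_i)_{i=1}^n$. Here $B_1,\dots,B_n$ enumerates $V^*\setminus D$, each $K_i$ is one of $\mathtt{Fix},\mathtt{Obf},\mathtt{Tbf},\mathtt{Ebf}$, and $W_i,Z_i\subseteq V\setminus(A\cup Y)$. Start with $P_1=P_2=p(V)$. For $i=1,\dots,n$:

1. Apply $K_i$ to $P_1$ with variable $B_i$ and proxies $W_i,Z_i$, using $P_2$ as the second input of $\mathtt{Obf}$. Fail if the conditions do not hold.
2. Apply $\mathtt{Fix}(B_i)$ to $P_2$ if its conditions hold, and $\mathtt{Cut}(B_i)$ otherwise.
3. Fail if some variable of $V^*$ appears in neither the random set nor the intervention set of $P_1$.

After the last round, return the marginal of $P_1$ on $D$.

**Theorem 5.3** (Generalized proximal ID algorithm). Suppose that for every $D\in\mathcal D$, Algorithm 1 succeeds for some choice of tuples. Then $p(Y\,\|\,A)$ is identified from $p(V)$. It is given by (5), with each factor obtained from the corresponding run.

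*Proof.* By Proposition 5.2 and induction, after round $i$ both $P_1$ and $P_2$ are identified kernels with intervention set $\{B_1,\dots,B_i\}$. At the end this set is $V^*\setminus D$, and step 3 ensures that the random set of $P_1$ contains $D$. The run therefore returns $p(D\,\|\,V^*\setminus D)$. Lemma 5.1 completes the proof. $\square$

## 6 Summary

The proximal content of the joint identification results and of the generalized proximal ID algorithm is the identity $M_{ij}=L_iC_j$. Outcome bridge methods cancel $C_1$, and treatment bridge methods cancel $L_1$. Working with joint densities removes the Bayes computation for the inverse propensity score and the reweighting argument that follows it. Leaving $W_0$ and $Z_0$ free removes the separate proofs for standard bridge functions, extended bridge functions, and the three kernel operations. It also gives a full proof for $\mathtt{Ebf}$ with proxies affected by the treatment, a case that was previously only sketched.

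As in the original results, the existence of bridge functions on general state spaces is a hypothesis. Conditions for their existence, and the question of whether the algorithm is complete, are left for future work.

## Appendix

### I Graph terminology

For $N\subseteq V$, the *latent projection* $\mathcal G(N)$ has vertex set $N$. It contains $t\to t'$ if $\mathcal G$ has a directed path from $t$ to $t'$ whose interior lies outside $N$. It contains $t\leftrightarrow t'$ if $\mathcal G$ has a path $t\leftarrow\cdots\leftarrow\lambda\to\cdots\to t'$ whose interior lies outside $N$. *Districts* are the connected components with respect to bidirected edges.

For disjoint $R,S\subseteq V$, the *conditional graph* $\mathcal G(R,S)$ is obtained from $\mathcal G(R\cup S)$ by deleting all edges with an arrowhead in $S$. A vertex $B\in R$ is *fixable* if no other vertex of its district in $\mathcal G(R,S)$ is a descendant of $B$ in that graph. Projection only contracts directed paths, so the descendants of $B$ in $\mathcal G(R,S)$ are exactly $R\cap\mathrm{de}_S(B)$.

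### II Districts and fixing

The results of this appendix are due to Tian and Pearl [2002] and Richardson et al. [2023]. Both follow from Tian and Pearl's device of grouping the factors of the g-formula. Fix $N\subseteq V$, let $\mathrm{pa}$ denote parents in $\mathcal G(N)$, and put $Q_T=p(T\,\|\,N\setminus T)$ for $T\subseteq N$.

**Lemma II.1.** (a) If $\mathrm{pa}(T)\setminus T\subseteq S\subseteq N\setminus T$, then $p(T\,\|\,S)=Q_T$. In particular, $Q_T$ depends only on the values of $T\cup\mathrm{pa}(T)$.

(b) If $T,T'\subseteq N$ are disjoint and no bidirected edge joins them, then $Q_{T\cup T'}=Q_TQ_{T'}$.

*Proof.* Let $\Lambda(T)$ be the set of vertices outside $N$ that have a directed path to $T$ meeting $N$ only at its end. For $S$ as in (a), every parent in $\mathcal G$ of a vertex of $T\cup\Lambda(T)$ lies in $T\cup\Lambda(T)\cup S$. Summing the other variables out of the g-formula in reverse topological order therefore gives

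$$
p(T\,\|\,S)=\sum_{\Lambda(T)}\ \prod_{v\in T\cup\Lambda(T)}p(v\mid\mathrm{pa}_{\mathcal G}(v)).\tag{6}
$$

The right side does not depend on the choice of $S$, which proves (a).

In (b), the sets $\Lambda(T)$ and $\Lambda(T')$ are disjoint. Otherwise, paths from a common element to $T$ and to $T'$, followed from their last shared vertex, would give a bidirected edge. Since $\Lambda(T\cup T')=\Lambda(T)\cup\Lambda(T')$, the sum (6) for $T\cup T'$ splits into the product of the sums for $T$ and $T'$. $\square$

*Proof of Lemma 5.1.* Take $N=V^*$. Part (a) gives $p(Y^*\,\|\,a)=Q_{Y^*}$ and $p(D\,\|\,s_D)=Q_D$. Part (b) gives $Q_{Y^*}=\prod_{D\in\mathcal D}Q_D$. Summing over $Y^*\setminus Y$ yields (5). $\square$

**Lemma II.2** (Fixing). Under the conditions of $\mathtt{Fix}(B)$, put $O=(R\cap\Delta)\setminus\{B\}$ and $X=R\setminus\Delta$. Then

$$
p(o,x\,\|\,s,b)=\frac{p(o,b,x\,\|\,s)}{p(b\mid x\,\|\,s)}.
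$$

*Proof.* Take $N=R\cup S$, and let $D$ be the district of $B$ in $\mathcal G(R,S)$. By fixability and exclusion, $Q_{D\setminus\{B\}}=\sum_bQ_D$. Hence $Q_D=\kappa\,Q_{D\setminus\{B\}}$, where $\kappa$ is the conditional density of $B$ given $D\setminus\{B\}$ under $Q_D$. Multiplying by $Q_{R\setminus D}$ and using Lemma II.1(b) on both sides gives

$$
p(o,b,x\,\|\,s)=\kappa\;p(o,x\,\|\,s,b).
$$

By fixability and acyclicity, $O$ is disjoint from $D\cup\mathrm{pa}(D)$. Thus $\kappa$ does not depend on $o$, by Lemma II.1(a). Summing over $o$ and using exclusion gives $p(b,x\,\|\,s)=\kappa\,p(x\,\|\,s)$, so $\kappa=p(b\mid x\,\|\,s)$. $\square$

Since $\kappa$ involves only $D\cup\mathrm{pa}(D)$, it is also the conditional density of $B$ given its Markov blanket. Our positivity condition for $\mathtt{Fix}$ is therefore the one required by the usual fixing formula.
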